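# On the minimal number of equivalent representations for dependent generalized sensitivity indices at a given accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a model whose dependent inputs form $\kappa$ mutually independent blocks of sizes $d_k$. Lamboni showed that $\prod_k\binom{d_k}{\lceil d_k/2\rceil}$ equivalent representations, each built from one ordering per block, are needed to read off the distribution of the output given every subset of inputs. We determine how many such representations are needed when conditional expectations are required to accuracy $\varepsilon$ in $L^2$. For all block sizes and all $0\le\varepsilon\le1/50$, we prove upper and lower bounds of order $e^{\Theta(\Lambda)}\log(2\kappa)$, with an explicit $\Lambda$ and absolute constants. For bounded block sizes and fixed $\varepsilon>0$, the number is therefore logarithmic in $\kappa$ instead of exponential. The same representations give the first-order and total dependent generalized sensitivity indices of all subsets within $\varepsilon$. The lower bound holds for any use of the Sobol' indices of the representations, already for polynomial models with possibly degenerate Gaussian inputs. The results count representations, not model runs.

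**Keywords and phrases:** Dependency functions, Dependent multivariate sensitivity analysis, Equivalent representations, Polynomial approximation.

## 1. Introduction

A standard way of performing sensitivity analysis with dependent inputs is to order the inputs, invert the Rosenblatt transform ([17]), and analyse the resulting function of independent variables. Such an equivalent representation only gives direct access to the subsets of inputs that come first in the chosen order, so several representations are needed. Mara, Tarantola and Annoni ([11]) treated single inputs in this way, and Lamboni and Kucherenko ([9]) treated multivariate outputs and some groups of inputs.

Lamboni ([8], Theorem 1) settled the case of all subsets. For $\kappa$ independent blocks of dependent inputs with sizes $d_k$, the minimal number of representations is
$$R_{\min}=\prod_k\binom{d_k}{\lceil d_k/2\rceil}\ge 2^\kappa .$$
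This count requires each subset to be read exactly from a single representation. Since sensitivity indices are only computed to finite accuracy, we allow an error $\varepsilon$ and let the representations be combined. We determine the resulting minimal number $R(\varepsilon)$, up to absolute constants in the exponent, for all block sizes and $0\le\varepsilon\le 1/50$. At $\varepsilon=0$ we recover $R_{\min}$. For blocks of a common size $b$, with $q=\binom b{\lceil b/2\rceil}$ and $\kappa\ge q^2\log(1/\varepsilon)$, the count $q^\kappa$ becomes of order $\varepsilon^{-\Theta(q)}\log\kappa$.

We know of no earlier bound on $R(\varepsilon)$ for $\varepsilon>0$, but three lines of work are close.

- Covering arrays ([7]) handle, with $O(\log\kappa)$ representations, the subsets that split a bounded number of blocks of bounded size.
- Approximate inclusion–exclusion ([10]) was used by Nadimpalli and Patel ([14]) to approximate conditional means on the Boolean cube. Together with covering arrays, it would give $e^{O(\sqrt\kappa)}$ representations at fixed accuracy and block size.
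- In lossy population recovery ([12, 16]), about $\varepsilon^{-2(q-1)}$ samples are needed when each coordinate is seen with probability $1/q$. The lower bounds there come from sampling noise. Here the information is exact, and one fixed family must serve all subsets.

In Section 2, we recall dependency functions. In Section 3, we reduce the computation of $R(\varepsilon)$ to a finite approximation problem and state the main theorem. Section 4 applies it to dependent generalized sensitivity indices (dGSIs), and Section 5 deals with estimators. Section 6 gives test cases and Section 7 concludes. Borrowed tools are credited where they are used.

### General notation

For $u\subseteq\{1,\dots,d\}$, we write $\mathbf X_u=(X_j,\ j\in u)$. We use $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm. For weights $y_k$ and a set $A$, we put $y(A)=\sum_{k\in A}y_k$. Logarithms are natural unless a base is shown, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive absolute constants that may change between statements.

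## 2. Dependency functions of dependent random variables

We work in the setting of [8].

(A1): the set $\{1,\dots,d\}$ is partitioned into $\pi_1,\dots,\pi_K$, and the vectors $\mathbf X_{\pi_k}$ are mutually independent. The vector $\mathbf X_{\pi_1}$, possibly empty, has independent components. For $k\in\mathcal K:=\{2,\dots,K\}$, we have $d_k:=|\pi_k|\ge2$, and $\kappa:=K-1\ge1$.

For an ordering $(w_1,\dots,w_{d_k})$ of $\pi_k$, the dependency function generates the block from the independent inputs $X_{w_1},Z_2,\dots,Z_{d_k}$, where $Z_i\sim\mathcal U(0,1)$, by conditional quantiles:
$$X_{w_i}=F^{-1}_{w_i|w_1,\dots,w_{i-1}}\big(Z_i\mid X_{w_1},\dots,X_{w_{i-1}}\big),\qquad i\ge2 .$$
A list $\ell=(\ell_k)_{k\in\mathcal K}$ of orderings thus turns a model $f$ into a function $g_\ell$ of $d$ independent inputs, called an *equivalent representation*.

Write $u_k=u\cap\pi_k$. We say that $\ell$ *covers* $u$ if, for every $k\in\mathcal K$, the set $u_k$ is an initial segment of $\ell_k$, possibly empty. The inputs of $g_\ell$ *attached* to $u$ are then $\mathbf X_{u_1}$ and the first $|u_k|$ inputs of each block. Conditioning $g_\ell$ on them gives the distribution of $f(\mathbf X)$ given $\mathbf X_u$ ([8], Lemma 3).

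Fix integers $1\le p_k\le d_k$, and put
$$\mathcal S=\{u:\ |u_k|\le p_k\text{ for all }k\in\mathcal K\},\qquad j_k=\min(p_k,\lceil d_k/2\rceil),\qquad q_k=\binom{d_k}{j_k}\ge2 .$$
The choice $p_k=d_k$ gives all subsets. The subsets of $\pi_k$ can be partitioned into symmetric chains ([4]). Extending the chains that meet level $j_k$ gives $q_k$ orderings such that every $u_k$ with $|u_k|\le p_k$ is an initial segment of one of them. We fix these orderings and label them $1,\dots,q_k$. For $J\subseteq\mathcal K$, let $\Omega_J=\prod_{k\in J}\{1,\dots,q_k\}$. Every $u\in\mathcal S$ is covered by an element of $\Omega_{\mathcal K}$.

## 3. Representation of functions with dependent variables at a given accuracy

We consider a strong and a weak requirement on a family of representations.

**Definition 1** Let $\mathcal L$ be a non-empty family of lists of arbitrary orderings, and let $\varepsilon\ge0$.

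(i) $\mathcal L$ is *$\varepsilon$-sufficient* if, for every $u\in\mathcal S$, there are reals $c_{u,v}$, indexed by the subsets $v$ covered by members of $\mathcal L$, such that
$$\Big\|\mathbb E[h(\mathbf X)|\mathbf X_u]-\sum_vc_{u,v}\,\mathbb E[h(\mathbf X)|\mathbf X_v]\Big\|_2\le\varepsilon\,\|h(\mathbf X)\|_2\tag{1}$$
for every distribution satisfying (A1) and every square-integrable $h$.

(ii) $\mathcal L$ is *$\varepsilon$-identifying* if the following holds for every distribution satisfying (A1). Let two real models have finite positive variances. Suppose that, for each $\ell\in\mathcal L$, their representations have the same Sobol' indices for all $2^d$ subsets of inputs. Then their first-order indices $dS_u=\mathbb V[\mathbb E(f|\mathbf X_u)]/\mathbb V[f]$ differ by at most $2\varepsilon$ for all $u\in\mathcal S$.

Taking $h=\mathbb 1\{f\in E\}$ in (1) gives the conditional probability of any output event within $\varepsilon$ in $L^2$. Property (ii) is necessary for any rule, linear or not, to recover the $dS_u$ within $\varepsilon$ from the Sobol' indices of the $g_\ell$.

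Both properties reduce to a finite problem. For sets $x$ and $A$, put
$$\delta(x)=\mathbb 1\{x=\emptyset\},\qquad\chi_A(x)=\mathbb 1\{x\cap A=\emptyset\}.$$
For $\ell,a\in\Omega_J$, put $T(\ell,a)=\{k\in J:\ell_k=a_k\}$.

**Definition 2** Let $\mathcal A\subseteq\Omega_J$ be non-empty; its elements are called rows. A set $A$ is *admissible* for a target $a\in\Omega_J$ if $A\subseteq T(\ell,a)$ for some row $\ell$. We call $\mathcal A$ an *$(\varepsilon,B)$-array* on $J$ if, for every target, there are reals $c_A$, indexed by the admissible sets, with
$$\max_{x\subseteq J}\Big|\delta(x)-\sum_Ac_A\chi_A(x)\Big|\le\varepsilon,\qquad\sum_A|c_A|\le B.\tag{2}$$
An *$\varepsilon$-array* is an $(\varepsilon,B)$-array for some $B$.

**Proposition 1** The minimal sizes of an $\varepsilon$-sufficient family, of an $\varepsilon$-identifying family and of an $\varepsilon$-array on $\mathcal K$ are equal. Moreover, an $(\varepsilon,B)$-array on $\mathcal K$ satisfies (1) with $\sum_v|c_{u,v}|\le B$.

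**Proof.** See Appendix A.

We denote this common size by $R(\varepsilon)$. To bound it, we put, for $\lambda\ge1$,
$$\omega_k=\omega_k(\lambda)=\log_+(q_k/\lambda),\qquad\Psi(\lambda)=\sum_{k\in\mathcal K}\min\big(\omega_k,\ \omega_k^2/\lambda\big).$$

The first lemma assembles known ideas: Ambainis' bound for search with variable costs ([1]), which we derive from a walk on a tree in the manner of [2], and Sherstov's expansion for robust polynomials ([19]).

**Lemma 1** There is an absolute constant $C_0\ge1$ with the following property. Let a finite set $I$ be partitioned into classes $I_0,I_1,\dots$, and put $y_k=2^i$ for $k\in I_i$. Let $\lambda,s\ge1$ and
$$D\ge C_0\Big(\lambda s+\sum_{k\in I}\min(y_k,y_k^2/\lambda)\Big).$$
Then there are reals $c_S$, $S\subseteq I$, that depend only on the numbers $|S\cap I_i|$, vanish when $y(S)>D$, and satisfy
$$\max_{x\subseteq I}\Big|\delta(x)-\sum_Sc_S\chi_S(x)\Big|\le e^{-s},\qquad\sum_S|c_S|\le e^{6D}.$$

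**Proof.** See Appendix B.

The next two lemmas construct arrays for small and for large blocks, respectively.

**Lemma 2** Let $s\ge1$, $J\ne\emptyset$ and $q_k\le q$ for all $k\in J$. There is a $(3e^{-s},e^{Cqs})$-array on $J$ with at most $e^{Cqs}\log(2|J|)$ rows.

**Proof.** See Appendix C.

**Lemma 3** Let $\lambda,s\ge1$, $J\ne\emptyset$ and $\omega_k(\lambda)>1$ for all $k\in J$. Put $Q=\lambda s+\Psi(\lambda)$. There is a $(3e^{-s},e^{CQ})$-array on $J$ with at most $e^{CQ}$ rows.

**Proof.** See Appendix D.

The lower bound combines the dual polynomial of Bogdanov, Mande, Thaler and Williamson ([3]) with a suitable choice of the target.

**Lemma 4** Let $J\subseteq\mathcal K$, $y_k\ge0$ for $k\in J$, and $D\ge0$. Assume that $\mathbb P(\sum_{k\in J}y_k\sigma_k\ge D)>4\varepsilon$ for independent uniform signs $\sigma_k$. Let $T\subseteq J$ contain each $k$ independently with probability $1/q_k$, and put $\rho=\mathbb P(y(T)\ge D)$. Then
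$$\rho\,R(\varepsilon)\ge\max\{1,\ \log_2(\kappa-|J|)\}.$$

**Proof.** See Appendix E.

We can now state the main result. Define
$$t=\min\{\kappa,\log(1/\varepsilon)\},\qquad\Lambda=\min_{\lambda\ge1}\{\lambda t+\Psi(\lambda)\},\tag{3}$$
with $t=\kappa$ when $\varepsilon=0$.

**Theorem 1** Assume that (A1) holds.

(i) For all $d_k,p_k$ and all $0\le\varepsilon\le1/50$,
$$c\,e^{c\Lambda}\log(2\kappa)\ \le\ R(\varepsilon)\ \le\ e^{C\Lambda}\log(2\kappa).\tag{4}$$
The upper bound is achieved by an $(\varepsilon,e^{C\Lambda})$-array.

(ii) For $\varepsilon\ge0$, we have $R(\varepsilon)=\prod_kq_k$ if and only if $\varepsilon<2^{-\kappa}$.

**Proof.** See Appendix F.

For $p_k=d_k$, Point (ii) contains the count $R_{\min}$ of [8]. It also shows that this count remains necessary when the Sobol' indices of the representations may be combined freely, but only at exponentially small accuracy.

**Corollary 1** Let $0<\varepsilon\le1/50$ and $q=\max_kq_k$.

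(i) We have $\Lambda\le qt$ and $\Lambda\le2\big(t\sum_{k\in\mathcal K}d_k^2\big)^{1/2}$. In particular, $R(\varepsilon)\le\varepsilon^{-Cq}\log(2\kappa)$.

(ii) If all the $q_k$ equal $q$, then
$$\frac14\le\frac{\Lambda}{\sqrt{\kappa t}\,\log\big(1+q\sqrt{t/\kappa}\big)}\le3 .$$
If in addition $\kappa\ge q^2\log(1/\varepsilon)$, then $R(\varepsilon)\ge c\,\varepsilon^{-cq}\log(2\kappa)$.

**Proof.** See Appendix G.

For equal blocks, we also locate the accuracy at which the growth in $\kappa$ stops.

**Proposition 2** Let all the $q_k$ equal $q$, and put $\varepsilon^*=(q-1)/(2q)$. If $\varepsilon\ge\varepsilon^*$, then $R(\varepsilon)\le q$. If $\varepsilon<\varepsilon^*$, then $R(\varepsilon)\ge\log_q\big(\kappa/(q-1)\big)$.

**Proof.** See Appendix H.

**Remark 1** For $p_k\le\lceil d_k/2\rceil$, Theorem 1(ii) of [8] gives the count $\max_kq_k$. That value is valid for subsets that meet a single dependent block. For the whole class $\mathcal S$, the exact count is $\prod_kq_k$ by Theorem 1(ii) above.

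## 4. Dependent multivariate sensitivity analysis

Consider outputs $f(\mathbf X,\theta)\in\mathbb R^n$, where $\theta\in\Theta\subseteq\mathbb R$ and $d\theta$ is the Lebesgue or the counting measure (on a countable set).

(A2): $\int\mathbb E|f(\mathbf X,\theta)|^2d\theta<\infty$ and $\int\operatorname{Tr}\mathbb V[f(\mathbf X,\theta)]\,d\theta>0$.

Let $a\in\Omega_{\mathcal K}$ cover $u$. Following [8], we denote by $\Sigma$ and $\Sigma_u$ the cross-covariance kernels of $f$ and of $\mathbb E[f|\mathbf X_u]$. We denote by $\Sigma_u^{tot}$ that of $g_a$ minus its average over the inputs attached to $u$. Consider the Hilbertian seminorms
$$\|\Delta\|_{(1)}=\Big|\int\operatorname{Tr}\Delta(\theta,\theta)d\theta\Big|,\quad\|\Delta\|_{(2')}^2=\int\|\Delta(\theta,\theta)\|_F^2d\theta,\quad\|\Delta\|_{(2)}^2=\iint\|\Delta(\theta_1,\theta_2)\|_F^2d\theta_1d\theta_2 .$$
For $i\in\{1,2',2\}$, the first-order and total indices of [8] are
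$$dGSI^i_u=\|\Sigma_u\|_{(i)}/\|\Sigma\|_{(i)},\qquad dGSI^i_{T_u}=\|\Sigma^{tot}_u\|_{(i)}/\|\Sigma\|_{(i)}.$$

Take an $(\varepsilon,B)$-array on $\mathcal K$ and its coefficients $c_A$ for the target $a$. Put
$$u_A=u_1\cup\bigcup_{k\in A}u_k,\qquad u^A=u_A\cup\bigcup_{k\in\mathcal K\setminus A}\pi_k .$$
Any row $\ell$ with $A\subseteq T(\ell,a)$ covers both sets, and we compute $\Sigma^{tot}_{u_A}$ from $g_\ell$. Hence the kernels
$$\widetilde\Sigma_u=\sum_Ac_A\Sigma_{u^A},\qquad\widetilde\Sigma^{tot}_u=\Sigma-\sum_Ac_A\big(\Sigma-\Sigma^{tot}_{u_A}\big)\tag{5}$$
use only the representations of the array.

**Theorem 2** Assume (A1)-(A2), and let $i\in\{1,2',2\}$ satisfy $\|\Sigma\|_{(i)}<\infty$. For every $u\in\mathcal S$,
$$\left|\frac{\|\widetilde\Sigma_u\|_{(i)}}{\|\Sigma\|_{(i)}}-dGSI^i_u\right|\le\varepsilon,\qquad\left|\frac{\|\widetilde\Sigma^{tot}_u\|_{(i)}}{\|\Sigma\|_{(i)}}-dGSI^i_{T_u}\right|\le\varepsilon .$$

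**Proof.** See Appendix I.

The array and its coefficients depend neither on the model nor on the input distribution. The inputs may be discrete, and the dependency functions need not be invertible.

## 5. Estimators of dependent generalized sensitivity indices

Let $\mathbf X,\mathbf X'$ be two runs of a representation that covers $v$. Put $h=f(\mathbf X,\cdot)-f(\mathbf X',\cdot)$, and write $h^{\otimes2}$ for the kernel $h(\theta_1)h(\theta_2)^T$. The pick-freeze kernel $h^{\otimes2}/2$ has mean

- $\Sigma$ if the runs share no input,
- $\Sigma-\Sigma_v$ if they share exactly the inputs attached to $v$,
- $\Sigma_v^{tot}$ if they share exactly the other inputs.

Let $Y$ be a kernel of the first kind. Let $Y_u$ be the unbiased estimator of either kernel in (5) obtained by substitution. Averaging over $m$ independent replications gives $\bar Y$ and $\bar Y_u$. Put
$$S_u=\|\mathbb EY_u\|_{(i)}/\|\Sigma\|_{(i)},\qquad\widehat S_u=\|\bar Y_u\|_{(i)}/\|\bar Y\|_{(i)}.$$
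By Theorem 2, $S_u$ is within $\varepsilon$ of the corresponding dGSI. The usual pick-freeze analysis ([6, 8]) then applies.

**Corollary 2** Assume (A1)-(A2) and $M^2:=\mathbb E\|f(\mathbf X,\cdot)^{\otimes2}\|_{(i)}^2<\infty$. Then
$$\mathbb E\|\bar Y_u-\mathbb EY_u\|_{(i)}^2\le(4B+2)^2M^2/m .$$
Jointly over the $u$ with $S_u>0$, the variables $\sqrt m(\widehat S_u-S_u)$ converge in distribution to a centered Gaussian vector. Its covariance is that of the variables
$$S_u\left(\frac{\langle\mathbb EY_u,Y_u\rangle_{(i)}}{\|\mathbb EY_u\|_{(i)}^2}-\frac{\langle\Sigma,Y\rangle_{(i)}}{\|\Sigma\|_{(i)}^2}\right).$$

**Proof.** The quantity $\|h^{\otimes2}\|_{(i)}$ is the squared $L^2$ or $L^4$ norm of $h$. Each pick-freeze kernel therefore has root mean square at most $2M$, and $Y_u$ has root mean square at most $(4B+2)M$. This gives the inequality. The limit follows from the central limit theorem in separable Hilbert spaces and the delta method. □

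For bounded block sizes, Corollary 1 allows $B\le\varepsilon^{-Cq}$, so the amplification of sampling errors does not grow with $\kappa$. Each subset appearing in (5) still has to be sampled, and Theorem 1 does not bound the total number of model runs.

## 6. Analytical test cases

### 6.1. Two dependent pairs ($d=4$, $n=1$)

The portfolio model of [8] has the blocks $\{1,2\}$ and $\{3,4\}$, so $R_{\min}=4$. The two lists $((1,2),(3,4))$ and $((2,1),(4,3))$ miss only $\{1,4\}$ and $\{2,3\}$. For every model with these blocks, Appendix H gives
$$\Big|dS_{14}-\tfrac12(dS_{134}+dS_{124})+\tfrac14\Big|\le\tfrac14,$$
and similarly for $\{2,3\}$. By Theorem 1(ii), any better guarantee needs all four representations.

### 6.2. Many dependent pairs ($d=2\kappa$)

Here $q_k=2$, and small-bias sets ([15]) give numerical values. The function $(-1)^{|x\cap T|}=\prod_{k\in T}(2\chi_{\{k\}}(x)-1)$ is a combination of the $\chi_A$ with $A\subseteq T$. Take $T=T(\ell,a)$ and average over $m$ independent uniform rows. The average equals $1$ at $x=\emptyset$. At any other $x$ it is a mean of $m$ independent signs, whose modulus does not depend on $a$.

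By Hoeffding's inequality, an $\varepsilon$-array exists once $m>2\varepsilon^{-2}(\kappa+1)\log2$. For $50$ pairs, this gives $R(0.1)\le7071$, whereas $R_{\min}>10^{15}$. This simple construction has large coefficients and a size linear in $\kappa$, and Theorem 1 removes both defects.

## 7. Conclusion

For $\varepsilon\le1/50$, we have determined the number of ordering-based representations needed for all subsets of inputs, up to absolute constants in the exponent. For blocks of bounded size and a fixed positive accuracy, it is logarithmic in the number of blocks. Our arrays are obtained by random sampling, and the constants have not been optimized. The best constant in the exponent of (4) remains open.

## Appendix A Proof of Proposition 1

*Step 1: an array is sufficient.* Under (A1), the space $L^2(\mathbb P_{\mathbf X})$ is the tensor product of the spaces of the $K$ blocks. Let $M_k$ be a self-adjoint operator acting on the $k$th factor, with $0\preceq M_k\preceq\mathrm{Id}$. For $x\subseteq\mathcal K$, put
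$$E_x=\prod_{k\in x}(\mathrm{Id}-M_k)\prod_{k\in\mathcal K\setminus x}M_k .$$
The operators $M_1E_x$ are positive and sum to $M_1$. Also, $\prod_{k\in A}M_k=\sum_x\chi_A(x)E_x$. Hence (2) gives
$$-\varepsilon\,\mathrm{Id}\ \preceq\ \mathcal E:=M_1\Big(\prod_{k\in\mathcal K}M_k-\sum_Ac_A\prod_{k\in A}M_k\Big)\ \preceq\ \varepsilon\,\mathrm{Id}.\tag{6}$$
Choose a target that covers $u$, and let $M_k$ be the conditional expectation given $\mathbf X_{u_k}$ in block $k$. Then $M_1\prod_{k\in A}M_k$ is the conditional expectation given $\mathbf X_{u^A}$, with $u^A$ as in Section 4. A row covers $u^A$, so (1) follows.

*Step 2: a sufficient family is identifying.* Take $h=f-\mathbb Ef$ in (1), and take the inner product with $h$. This gives $|dS_u-\sum_vc_{u,v}dS_v|\le\varepsilon$. Each $dS_v$ in the sum is a Sobol' index of some $g_\ell$, so the sum is the same for the two models.

*Step 3: a Gaussian block.* Fix $k$, and write $j=j_k\le d_k-1$. Let $G$ be standard Gaussian in $\mathbb R^{j+1}$, and put $X_i=\langle b_i,G\rangle$ for $i\in\pi_k$. For an ordering $w$, let $e_1,\dots,e_{j+1}$ be the Gram–Schmidt basis of $b_{w_1},\dots,b_{w_{j+1}}$. For almost every choice of the $b_i$, any $j+1$ of them are linearly independent, and $\langle e_i,b_{w_m}\rangle\ne0$ for all $w$ and all $m\ge i$. Fix such a choice. Then $G$ is a linear function of $\mathbf X_{\pi_k}$.

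The first $j+1$ inputs of the block are one-to-one transforms of the $\langle e_i,G\rangle$, and the other inputs have no effect. Conditioning on a set of inputs thus amounts to conditioning on the orthogonal projection $\Pi_VG$, where $V$ is spanned by some of the $e_i$. Let $\mathcal V$ be the finite set of all such subspaces, over all orderings.

Let $v\subset\pi_k$ have $j$ elements, and put $H_0=\operatorname{span}(b_i,\ i\in v)\in\mathcal V$. If $H_0=e_i^\perp$, then $v\subseteq\{w_1,\dots,w_{i-1}\}$. Therefore $H_0$ arises from $w$ only if $v=\{w_1,\dots,w_j\}$.

We claim that there are polynomials $h_0,h_1$ in $G$ such that the Gram matrix $\Gamma_V$ of $\mathbb E[h_0|\Pi_VG]$ and $\mathbb E[h_1|\Pi_VG]$ satisfies
$$\Gamma_{\mathbb R^{j+1}}=\mathrm{Id},\quad\Gamma_{\{0\}}=0,\quad\Gamma_{H_0}=\operatorname{diag}(1,0),\quad\Gamma_V\in\mathbb R\,\mathrm{Id}\ \text{ for all other }V\in\mathcal V.\tag{7}$$

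Equip the polynomials in $\xi\in\mathbb R^{j+1}$ with the inner product for which monomials are orthogonal and $\|\xi^\alpha\|^2=\alpha!$. The map $\mathcal H$ sending $\xi^\alpha$ to the Hermite polynomial $\prod_i\mathrm{He}_{\alpha_i}(G_i)$ is an isometry. On generating functions, it sends $e^{\langle z,\xi\rangle}$ to $e^{\langle z,G\rangle-|z|^2/2}$. Hence it does not depend on the orthonormal coordinates, and
$$\mathbb E[\mathcal HP\mid\Pi_VG]=\mathcal H(P\circ\Pi_V).$$
Homogeneous polynomials of different degrees are orthogonal. Multiplying $P$ by $\langle b,\xi\rangle$ multiplies $\|P\|^2$ by a factor between $|b|^2$ and $(1+\deg P)|b|^2$, as one sees by taking $b$ along a coordinate axis.

Let $H_0,\dots,H_N$ be the hyperplanes in $\mathcal V$, where $N\ge1$, and write $H_i=\ker\nu_i$. Every $V\in\mathcal V$ of codimension at least two lies in two of them. For $1\le i\le N$, let $P_i$ be a multiple of $(\prod_{m\ne i}\nu_m)^i$ with $\|P_i\circ\Pi_{H_i}\|=1$. It vanishes on every proper $V\in\mathcal V$ other than $H_i$. Let $P_*$ be a multiple of $(\prod_m\nu_m)^N$ with unit norm. It vanishes on every proper $V\in\mathcal V$. These $N+1$ polynomials are homogeneous of distinct degrees.

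For each of the $L$ subspaces $V\in\mathcal V$ of codimension at least two, choose a unit vector $e_V\in H_0\cap V^\perp$. Choose also a unit vector $e\in H_0\setminus\bigcup_{i\ge1}H_i$, and put
$$P_0(\xi)=\langle e,\xi\rangle^r\prod_V\langle e_V,\xi\rangle .$$
Then $P_0=P_0\circ\Pi_{H_0}$, and $P_0$ vanishes on these $L$ subspaces. For $i\ge1$,
$$\eta_i:=\frac{\|P_0\circ\Pi_{H_i}\|^2}{\|P_0\|^2}\le(r+L)^L\,|\Pi_{H_i}e|^{2r}\longrightarrow0\qquad(r\to\infty).$$
Take $r>N(N+1)$ so large that $\eta:=\sum_{i\ge1}\eta_i\|P_i\|^2\le1$, and set
$$h_0=\mathcal HP_0/\|P_0\|,\qquad h_1=\mathcal H\Big(\sum_{i\ge1}\sqrt{\eta_i}\,P_i+\sqrt{1-\eta}\,P_*\Big).$$
All the $\Gamma_V$ are diagonal because the degrees differ. We get $\Gamma_{H_i}=\eta_i\mathrm{Id}$ for $i\ge1$, and $\Gamma_V=0$ in codimension at least two. The values at $\mathbb R^{j+1}$ and $H_0$ are as required, which proves (7).

*Step 4: an identifying family gives an array.* Let $\mathcal L$ be $\varepsilon$-identifying. Label the $j_k$-element subsets of $\pi_k$ by $1,\dots,q_k$, and replace each ordering by the label of its first $j_k$ elements. This gives $\mathcal A\subseteq\Omega_{\mathcal K}$ with $|\mathcal A|\le|\mathcal L|$.

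Suppose that no combination of admissible $\chi_A$ is within $\varepsilon$ of $\delta$ for some target $a$. Let $u\in\mathcal S$ be the union of the sets $u_k$ labelled $a_k$. By duality between $\ell^1$ and $\ell^\infty$, there is a function $\psi$, orthogonal to all admissible $\chi_A$, with $\sum_x|\psi(x)|=1$ and $\psi(\emptyset)>\varepsilon$. Since $\chi_\emptyset=1$, both $\mu_\pm=2\max(\pm\psi,0)$ are probability vectors.

Take independent Gaussian blocks as in Step 3, with $v=u_k$, hyperplane $H_{0,k}$ and polynomials $h_{0,k},h_{1,k}$. Define
$$f_\pm=\sum_{x\subseteq\mathcal K}\sqrt{\mu_\pm(x)}\prod_{k\in x}h_{1,k}\prod_{k\in\mathcal K\setminus x}h_{0,k}.$$
By (7), both models are centered with unit variance. A set of inputs of $g_\ell$, $\ell\in\mathcal L$, corresponds to subspaces $(V_k)$. The set $A=\{k:V_k=H_{0,k}\}$ is admissible by Step 3. By (7), the variance of the corresponding conditional expectation is $\gamma\sum_x\mu_\pm(x)\chi_A(x)$, where $\gamma$ does not depend on the sign. So the two models have the same Sobol' indices in every $g_\ell$.

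However, $dS_u(f_+)-dS_u(f_-)=\mu_+(\emptyset)-\mu_-(\emptyset)>2\varepsilon$, a contradiction. Thus $\mathcal A$ is an $\varepsilon$-array, and the three minimal sizes coincide. □

## Appendix B Proof of Lemma 1

Put $z_k=\mathbb 1\{k\notin x\}$, so that $\chi_S=\prod_{k\in S}z_k$. We reduce polynomials using $z_k^2=z_k$. The *weight* of a polynomial is the largest $y(S)$ among its monomials.

*Step 1: constant accuracy.* Let $\emptyset\ne g\subseteq I$ and $Y=\sum_{k\in g}y_k^2$. Build a tree with vertices $r,o$ and, for each $k\in g$, a path $v_{k,1},\dots,v_{k,2y_k}$. The edge $ro$ has value $\alpha=(1+2Y)^{-1/2}$, and the edge $ov_{k,1}$ has value $\alpha\sqrt{2y_k}$. The edges of path $k$ have value $1$, except the last, which has value $z_k$. The adjacency matrix $\mathsf M$ has norm at most $3$, since the star around $o$ contributes at most $1$ and the paths at most $2$.

Let $m$ be the least odd integer with $m^2\ge135Y$, and let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. The polynomial $p(\xi)=\big(3\,\mathrm{Ch}_m(\xi/3)/(m\xi)\big)^2$ satisfies $0\le p\le1=p(0)$ and $\xi^2p(\xi)\le9/m^2$ on $[-3,3]$. Identifying vertices with basis vectors, put $F=\langle r,p(\mathsf M)r\rangle\in[0,1]$.

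If $z_k=0$ for some $k\in g$, then $r+(2y_k)^{-1/2}\sum_{i=1}^{y_k}(-1)^iv_{k,2i-1}$ lies in $\ker\mathsf M$ and has squared norm $3/2$. Hence $F\ge2/3$.

If $z_k=1$ for all $k\in g$, then $\phi=o/\alpha+\sum_k\sqrt{2y_k}\sum_{i=1}^{y_k}(-1)^iv_{k,2i}$ satisfies $\mathsf M\phi=r$ and $|\phi|^2=1+4Y\le5Y$. Hence $F=\langle\phi,\mathsf M^2p(\mathsf M)\phi\rangle\le45Y/m^2\le1/3$.

A closed walk from $r$ that uses the last edges of the paths in $S$ has length at least $4y(S)$. As $\deg p\le2m$, the weight of $F$ is at most $m/2\le7\sqrt Y$. Thus $\zeta_g=1-2F$ has weight at most $7\sqrt Y$, satisfies $1/3\le|\zeta_g|\le1$, and is positive exactly when $\chi_g=1$.

*Step 2: accuracy $e^{-s}$.* Split the indices with $y_k\le\lambda$ greedily into groups with $Y\le2\lambda^2$. The number of groups is $N\le1+\lambda^{-2}\sum_{y_k\le\lambda}y_k^2$. Consider
$$\Phi(\tau)=\prod_g\tfrac12\Big(1+\zeta_g\big(1-\tau(1-\zeta_g^2)\big)^{-1/2}\Big).$$
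On $|\tau|\le1.1$ we have $|1-\tau(1-\zeta_g^2)|\ge1/45$. So $\Phi$ is analytic and bounded by $4^N$ there, and $\Phi(1)=\prod_g\chi_g$.

The coefficient of $\tau^i$ is a polynomial of degree at most $N+2i$ in the $\zeta_g$. By Cauchy's estimate, its modulus is at most $4^N1.1^{-i}$. Truncating the series at an order $i_0\le C(N+s)$ therefore approximates $\Phi(1)$ within $e^{-s}$. Multiplying by $\prod_{y_k>\lambda}z_k$ gives an approximation of $\delta$ within $e^{-s}$. Its weight is at most $10\lambda(N+2i_0)+\sum_{y_k>\lambda}y_k$, which is at most $D$ if $C_0$ is large enough.

*Step 3: coefficients.* Average over the permutations within each class. This preserves the bounds on the error and the weight. The resulting multilinear polynomial is bounded by $2$ on $[0,1]^I$.

Set $z_k=\xi_i$ for all $k\in I_i$. By symmetry, this preserves the sum of the absolute coefficients. The degree in $\xi_i$ is at most $m_i=\lfloor D2^{-i}\rfloor$. In the expansion in products $\prod_i\mathrm{Ch}_{r_i}(2\xi_i-1)$, each coefficient has modulus at most $2\cdot2^{\#\{i:r_i>0\}}$. The absolute coefficients of $\mathrm{Ch}_r(2\xi-1)$ sum to $\mathrm{Ch}_r(3)\le6^r$. Therefore
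$$\sum_S|c_S|\le2\prod_i\Big(1+2\sum_{r=1}^{m_i}6^r\Big)\le2\cdot13^{2D}\le e^{6D}.\qquad\square$$

## Appendix C Proof of Lemma 2

We group variables to keep the coefficients small, as in [18], and we reduce long products to short ones, as in [5].

Put $\lambda=3C_0q$, $N=\lceil\lambda^2s\rceil$ and $D=3C_0\lambda s$, so that $D/N\le1/q$. Apply Lemma 1 to a single class $I_0$ of size $N$. Evaluate the approximation at $\varphi(x)$, where $x\subseteq J$ and $\varphi:J\to I_0$ is a uniformly random map, and average over $\varphi$. With $b_i=\sum_{|S|=i}c_S$, this gives
$$\Big|\delta(x)-\sum_{0\le i\le D}b_i(1-i/N)^{|x|}\Big|\le e^{-s},\qquad\sum_i|b_i|\le e^{6D}.\tag{8}$$

For $0\le i\le D$, define
$$\xi_i(\ell,a,x)=\prod_{k\in x\cap T(\ell,a)}(1-iq_k/N)\in[0,1].$$
This is the mean of $\chi_A(x)$ when $A$ keeps each $k\in T(\ell,a)$ independently with probability $iq_k/N$. It is thus a convex combination of the $\chi_A$ with $A\subseteq T(\ell,a)$. For $\ell$ uniform on $\Omega_J$, its expectation is $(1-i/N)^{|x|}$.

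Let $\bar\xi_i(a,x)$ be its average over $m$ independent uniform rows. Put $\eta=e^{-s-6D}$ and $r=\lceil N\log(1/\eta)\rceil$. The value $\bar\xi_i(a,x)$ depends on $a$ only through $a_x=(a_k)_{k\in x}$. There are at most $(N+1)(1+q|J|)^r$ triples $(i,x,a_x)$ with $|x|\le r$. By Hoeffding's inequality, each deviates from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2}$. Hence, for some $m\le e^{Cqs}\log(2|J|)$, there are rows for which all these deviations are at most $\eta$.

Now let $|x|>r$ and $i\ge1$, and choose $x'\subset x$ with $|x'|=r$. By monotonicity,
$$0\le\bar\xi_i(a,x)\le\bar\xi_i(a,x')\le e^{-r/N}+\eta\le2\eta,$$
while $0\le(1-i/N)^{|x|}\le\eta$. For $i=0$ there is no deviation. So all deviations are at most $2\eta$. By (8), the combination $\sum_ib_i\bar\xi_i(a,\cdot)$ satisfies (2) with error $3e^{-s}$ and $B=e^{6D}$. □

## Appendix D Proof of Lemma 3

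Place $k\in J$ in the class $i\ge1$ for which $2^{i-1}<\omega_k\le2^i$. Add $\lfloor\lambda Q8^{-i}\rfloor$ dummy elements to each non-empty class, so that $|I_i|\ge\lambda Q8^{-i}$. In the sum of Lemma 1, the elements of $J$ contribute at most $4\Psi(\lambda)$, and the dummies at most $\sum_{i\ge1}Q2^{-i}=Q$. We may therefore apply that lemma with $D=5C_0Q$.

Let $B_0=\sum_S|c_S|\le e^{6D}$. Draw $S$ with probability $|c_S|/B_0$, and put $A=S\cap J$. Given their sizes, the sets $S\cap I_i$ are independent and uniform, with sizes at most $D2^{-i}$. For $k\in J\cap I_i$, we have $D2^{-i}/|I_i|\le5C_04^i/\lambda\le20C_0\omega_k^2/\lambda$. Hence
$$\mathbb P(V\subseteq A)\le\prod_{k\in V}\frac{20C_0\omega_k^2}{\lambda}\qquad\text{for all }V\subseteq J.\tag{9}$$

Write $q_A=\prod_{k\in A}q_k=\lambda^{|A|}e^{\omega(A)}$. For a target $a$ and a uniform row $\ell$, put
$$W=\sum_S|c_S|\,q_{S\cap J}\,\mathbb 1\{S\cap J\subseteq T(\ell,a)\}.$$
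If $A'$ is an independent copy of $A$, then $\mathbb EW^2=B_0^2\,\mathbb E\,q_{A\cap A'}$. Using $\omega(A)\le D$ and (9),
$$\mathbb E[q_{A\cap A'}|A]\le e^D\sum_{V\subseteq A}\lambda^{|V|}\,\mathbb P(V\subseteq A')\le e^D\prod_{k\in A}(1+20C_0\omega_k^2)\le e^{(1+20C_0)D}.$$
Thus $\mathbb EW^2\le e^{-s}B$, where $B:=e^{s+(13+20C_0)D}\le e^{CQ}$.

Define
$$\xi(\ell,a,x)=\mathbb 1\{W\le B\}\sum_Sc_S\,q_{S\cap J}\,\mathbb 1\{S\cap J\subseteq T(\ell,a)\}\,\chi_{S\cap J}(x).$$
This is a combination of the $\chi_A$ with $A\subseteq T(\ell,a)$, and its absolute coefficients sum to at most $B$. Without the first indicator, its expectation would be $\sum_Sc_S\chi_S(x)$ for $x\subseteq J$. That indicator changes the expectation by at most $\mathbb EW^2/B\le e^{-s}$. So $|\mathbb E\xi-\delta(x)|\le2e^{-s}$.

There are $\prod_{k\in J}(2q_k)$ pairs $(a,x)$. Since $\omega_k>1$ and $\lambda\ge1$,
$$\sum_{k\in J}\log(2q_k)\le2\lambda\sum_{k\in J}\omega_k\le2\lambda^2\Psi(\lambda)\le2Q^3 .$$
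Take $m=\lceil2B^2e^{2s}(2Q^3+1)\rceil\le e^{CQ}$ independent uniform rows. By Hoeffding's inequality and a union bound, with positive probability the average of $\xi$ is within $e^{-s}$ of its expectation for all pairs. Such rows form the required array. □

## Appendix E Proof of Lemma 4

Let $\mathcal A$ be an $\varepsilon$-array on $\mathcal K$. Given the coordinates $a_J$ of a target, call a row *exceptional* if $y(T(\ell,a)\cap J)\ge D$. For uniform $a_J$, each row is exceptional with probability $\rho$. Fix $a_J$ with $R'\le\rho|\mathcal A|$ exceptional rows. It suffices to show that $R'\ge1$ and $2^{R'}\ge\kappa-|J|$.

Following [3], let $\mathcal Z=\{\sigma\in\{\pm1\}^J:\sum_ky_k\sigma_k\ge D\}$ and
$$\psi(x)=(-1)^{|x|}\Big(\sum_{\sigma\in\mathcal Z}\prod_{k\in x}\sigma_k\Big)^2,\qquad x\subseteq J .$$
By Parseval's identity, $\sum_x|\psi(x)|=2^{|J|}|\mathcal Z|$. Since $\psi(\emptyset)=|\mathcal Z|^2$, the assumption gives $\psi(\emptyset)>4\varepsilon\sum_x|\psi(x)|$. Moreover,
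$$\sum_x\psi(x)\chi_A(x)=\sum_{\sigma,\sigma'\in\mathcal Z}\ \prod_{k\in J\setminus A}(1-\sigma_k\sigma'_k).$$
A non-zero term requires $\sigma'=-\sigma$ on $J\setminus A$, and then $2D\le\sum_ky_k(\sigma_k+\sigma_k')\le2y(A\cap J)$. So $\psi$ is orthogonal to $\chi_A$ whenever $y(A\cap J)<D$.

If $R'=0$, then $\psi$ is orthogonal to all admissible $\chi_A$. Then (2) gives $\psi(\emptyset)\le\varepsilon\sum_x|\psi(x)|$, a contradiction.

Suppose next that $2^{R'}<\kappa-|J|$. By the pigeonhole principle, there are distinct $k,k'\notin J$ such that, on the exceptional rows, $\ell_k=1$ exactly when $\ell_{k'}=1$. Choose $a_k=1$ and $a_{k'}=2$. No exceptional row agrees with $a$ at both $k$ and $k'$. Put
$$\psi'(x)=(-1)^{|x\cap\{k,k'\}|}\,\psi(x\cap J),\qquad x\subseteq J\cup\{k,k'\}.$$
This function is orthogonal to $\chi_A$ unless $\{k,k'\}\subseteq A$ and $y(A\cap J)\ge D$. It is therefore orthogonal to all admissible $\chi_A$. But $\sum_x|\psi'(x)|=4\sum_x|\psi(x)|$, so $\psi'(\emptyset)>\varepsilon\sum_x|\psi'(x)|$, which again contradicts (2). □

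## Appendix F Proof of Theorem 1

In Point (i), we have $\Lambda\ge t\ge1$.

*Upper bound.* Let $\lambda$ attain the minimum in (3). If $t=\kappa$, use the $(0,1)$-array $\Omega_{\mathcal K}$. Since $\log q_k\le\log\lambda+\omega_k\le2\lambda+\min(\omega_k,\omega_k^2/\lambda)$, it has at most $e^{2\Lambda}$ rows.

Otherwise $\varepsilon=e^{-t}$. Put $s=t+3\le4t$, so that $3e^{-s}\le\varepsilon/3$. Apply Lemma 2 with $q=e\lambda$ to the blocks with $\omega_k\le1$, and Lemma 3 to the others. If one of these sets is empty, we are done. If not, take the Cartesian product of the two arrays and multiply the approximations, using $\chi_A\chi_{A'}=\chi_{A\cup A'}$. The error is at most $(1+\varepsilon/3)^2-1\le\varepsilon$. The numbers of rows and the bounds $B$ multiply, and $qs\le4e\Lambda$ and $Q\le4\Lambda$. This gives the upper bound.

*Lower bound.* Put $N=\lceil t/12\rceil\le t\le\kappa$. Then
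$$(3/32)^N>4\varepsilon.\tag{10}$$
For $N=1$, this follows from $\varepsilon\le1/50$. For $N\ge2$, we have $t>12$ and $N\le t/6$, so $(3/32)^N\ge e^{-t/2}>4e^{-t}\ge4\varepsilon$.

Now put $\lambda=\Lambda/(2t)$. We construct data for Lemma 4 with
$$|J|\le\Lambda^2,\qquad\rho\le e^{-\Lambda/2112}.\tag{11}$$

If $\lambda<22$, take any $N$ blocks, with $y_k=1$ and $D=N$. The assumption of Lemma 4 holds by (10). Also $\rho\le2^{-N}$, and (11) follows from $\Lambda<44t$.

If $\lambda\ge22$, we use a grouping argument as in [13]. By (3), $\Psi(\lambda)\ge\Lambda-\lambda t=\lambda t$. Put $\beta=\lambda/22\ge1$. Give each block with $q_k>\lambda$ the weight $y_k=1+\omega_k$, and write $\|g\|=(\sum_{k\in g}y_k^2)^{1/2}$ for a group $g$ of such blocks.

Each block with $y_k\ge\beta$ forms its own group. Gather the others greedily into groups with $\beta^2\le\|g\|^2\le2\beta^2$, and discard a remainder of squared norm below $\beta^2$. Every group has $\|g\|\ge\beta$ and $|g|\le2\beta^2$. Keep $N$ groups if there are that many, and all of them otherwise. Let $J$ be their union and $Z$ the sum of their norms.

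In the first case, $Z\ge N\beta$. In the second, $\lambda t\le\Psi(\lambda)\le Z+\beta^2/\lambda$, because $\|g\|^2/\lambda\le\|g\|$ for the gathered groups. In both cases,
$$Z\ge\beta t/12=\Lambda/528,\qquad|J|\le2N\beta^2\le\Lambda^2 .$$

Take $D=Z/2$. The sum $\sum_{k\in g}y_k\sigma_k$ is symmetric, with second moment $\|g\|^2$ and fourth moment at most $3\|g\|^4$. By the Paley–Zygmund inequality, it is at least $\|g\|/2$ with probability at least $3/32$. Independence of the groups and (10) give the assumption of Lemma 4.

Since $e^{y_k}/q_k=e/\lambda$ and $e|g|/\lambda\le2e\beta/22\le\|g\|/4$, Markov's inequality gives
$$\rho\le e^{-D}\,\mathbb Ee^{y(T)}\le\exp(-Z/2+e|J|/\lambda)\le e^{-Z/4}.$$
This proves (11).

Lemma 4 now yields $R(\varepsilon)\ge e^{\Lambda/2112}\max\{1,\log_2(\kappa-|J|)\}$. If $\kappa\ge2\Lambda^2$, then $\kappa-|J|\ge\kappa/2$, and the maximum is at least $\log(2\kappa)/3$. Otherwise $\log(2\kappa)\le\log(4\Lambda^2)\le Ce^{\Lambda/4224}$. Both cases give the lower bound in (4).

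*Point (ii).* The function $(-1)^{|x|}$ on the subsets of $\mathcal K$ is orthogonal to every $\chi_A$ with $A\ne\mathcal K$. If some target is not a row, then $\mathcal K$ is not admissible for it, and (2) forces $1\le2^\kappa\varepsilon$.

Conversely, expanding $(-1)^{|x|}=\prod_k(2\chi_{\{k\}}(x)-1)$ shows that $\delta(x)-2^{-\kappa}(-1)^{|x|}$ is a combination of the $\chi_A$ with $A\ne\mathcal K$. All these sets remain admissible when one row is removed from $\Omega_{\mathcal K}$. Hence $R(2^{-\kappa})<\prod_kq_k$. □

## Appendix G Proof of Corollary 1

For Point (i), take $\lambda=q$ in (3). Then take $\lambda=(\sum_kd_k^2/t)^{1/2}\ge1$ and use $\omega_k\le d_k$.

For Point (ii), put $\mu=\sqrt{\kappa/t}\ge1$, $z=q/\mu$ and $L=\mu\log(1+z)$. With $\omega=\log_+(q/\lambda)$,
$$\Lambda/t=\min_{\lambda\ge1}\{\lambda+\mu^2\min(\omega,\omega^2/\lambda)\}.$$
If $z\le1$, the choice $\lambda=q$ gives $\Lambda/t\le q\le L/\log2$. If $z>1$, the choice $\lambda=L/\log2\ge\mu$ gives $\omega\le L/\mu$, and hence $\Lambda/t\le3L$.

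For the lower bound, it suffices to consider $\lambda<L$. Since $\log(1+z)\le z/\sqrt{1+z}$, we have $q/\lambda\ge\sqrt{1+z}$. Thus $\omega\ge L/(2\mu)$, and $\mu^2\min(\omega,\omega^2/\lambda)\ge L/4$.

Finally, $\kappa\ge q^2\log(1/\varepsilon)$ implies $t=\log(1/\varepsilon)$ and $z\le1$, so $L\ge q\log2$. We conclude by (4). □

## Appendix H Proof of Proposition 2

Take the $q$ constant rows $(i,\dots,i)$. For any target, their agreement sets $T_1,\dots,T_q$ partition $\mathcal K$. The function $q^{-1}\sum_i\chi_{T_i}$ equals $1$ at $\emptyset$ and lies in $[0,2\varepsilon^*]$ elsewhere. Subtracting $\varepsilon^*\chi_\emptyset$ gives (2) with error $\varepsilon^*$.

Conversely, let an $\varepsilon$-array have $R$ rows, with $\kappa>(q-1)q^R$. Then some set $J$ of $q$ blocks has identical columns. Choose a target with distinct coordinates on $J$. Each admissible set contains at most one element of $J$. On the subsets of $J$, the approximation $F$ in (2) is therefore affine in the indicators $\mathbb 1\{k\in x\}$, so
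$$(q-1)F(\emptyset)=\sum_{k\in J}F(\{k\})-F(J).$$
Hence $(q-1)(1-\varepsilon)\le(q+1)\varepsilon$, that is, $\varepsilon\ge\varepsilon^*$. □

## Appendix I Proof of Theorem 2

Let $\bar f=f-\mathbb Ef$. To an operator $M$ on $L^2(\mathbb P_{\mathbf X})$, associate the kernel
$$[M](\theta_1,\theta_2)=\mathbb E\big[\bar f(\mathbf X,\theta_1)\,(M\bar f)(\mathbf X,\theta_2)^T\big].$$
With the $M_k$ chosen after (6), we have $\Sigma_u-\widetilde\Sigma_u=[\mathcal E]$.

For the total indices and $k\in\mathcal K$, let $U_k$ be the isometry that composes a function of block $k$ with the dependency function of $a_k$. Let $\Pi_k$ average over the first $|u_k|$ inputs, and take $M_k=U_k^*\Pi_kU_k$. Let $M_1$ average over $\mathbf X_{u_1}$. Then $0\preceq M_k\preceq\mathrm{Id}$, and $\Sigma-\Sigma_u^{tot}=[M_1\prod_{k\in\mathcal K}M_k]$.

A block in which nothing is averaged contributes the identity, whatever its ordering. So $\Sigma-\Sigma^{tot}_{u_A}=[M_1\prod_{k\in A}M_k]$ for any row that agrees with $a$ on $A$. Hence $\widetilde\Sigma_u^{tot}-\Sigma_u^{tot}=[\mathcal E]$ for this second choice of the $M_k$.

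In both cases, (6) shows that the kernels $\varepsilon\Sigma\pm[\mathcal E]$ are positive semi-definite. For each $i$, the inner product of two such kernels is non-negative, because traces of positive operators and of products of two positive operators are non-negative. Therefore
$$0\le\big\langle\varepsilon\Sigma+[\mathcal E],\ \varepsilon\Sigma-[\mathcal E]\big\rangle_{(i)}=\varepsilon^2\|\Sigma\|_{(i)}^2-\|[\mathcal E]\|_{(i)}^2 .$$
The triangle inequality completes the proof. □
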